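\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}

\title{Primal Error Bounds without Lipschitz Gradients\\
in Convex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much smoothness the proximal-gradient error bound needs. For convex composite problems with a Lipschitz gradient, this bound is equivalent to quadratic growth. We assume only differentiability and quadratic growth, and show that the answer depends on the regularizer.

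For a separable loss and a polyhedral regularizer, the bound always holds, with a constant independent of the smoothness of the loss. If sums of $\ell_q$ norms, $1<q\le2$, are allowed in the regularizer, H\"older continuity of the gradient of order $1/2$ suffices, and no smaller order does. Below this threshold we determine the optimal exponent of the error bound, which is a piecewise linear staircase in the H\"older order. In particular, Group Lasso with an $\ell_p$ loss, $1<p\le2$, satisfies the Luo--Tseng error bound for all data if and only if $p\ge3/2$.

For arbitrary regularizers, we show that the exact replacement for Lipschitz continuity is an angle condition on the gradient.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{v\in\R^n}\;F(v):=f_1(v)+G(v),\tag{P}
\end{equation}
in which the loss $f_1:\R^n\to\R$ is convex and differentiable and the regularizer $G$ is proper, closed, and convex. The usual computable measure of optimality for \eqref{eq:P} is the residual
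\[
r_P(v):=\prox_G(v-\nabla f_1(v))-v.
\]
An error bound turns a small residual into a guarantee that $v$ is close to a solution.

Li and Li~\cite{LiLi} recently developed a primal--dual theory of such bounds whose standing assumptions do not require $\nabla f_1$ to be Lipschitz continuous. They add local Lipschitz continuity at particular steps, for instance to pass from the Luo--Tseng bound to the local bound, and from the local bound to metric subregularity of the KKT mapping. This leaves open how much smoothness the primal error bound itself needs. The question is relevant to robust regression and classification, where the losses $|t|^p$ and $(t)_+^p$ with $1<p<2$ are differentiable but do not have Lipschitz derivatives.

\subsection{Related work}

Pang~\cite{Pang} proved a residual error bound for strongly monotone Lipschitz variational inequalities. Luo and Tseng~\cite{LT92,LT93} treated losses of the form $h(Bv)$ over polyhedra, and Tseng and Yun~\cite{TY} treated polyhedral regularizers. The bound was extended to Group Lasso by Tseng~\cite{Tseng} and to $\ell_{1,q}$ regularizers with $q\in[1,2]\cup\{\infty\}$ by Zhou, Zhang, and So~\cite{ZZS}. Zhou and So~\cite{ZS} unified these results. Drusvyatskiy and Lewis~\cite{DL} showed that the bound is equivalent to quadratic growth, and Wu, Lee, and Xie~\cite{WLX} compared subdifferential and proximal error bounds with general gauges. All these proximal error bounds use a gradient that is Lipschitz continuous near the solutions. Li and Li~\cite[Corollary~3.5]{LiLi} derive the primal bound from KKT metric subregularity without this assumption. However, KKT metric subregularity already fails for a one-dimensional Lasso with an $\ell_p$ loss (Remark~\ref{rem:kkt}).

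Growth estimates, by contrast, need no smoothness. Arag\'on Artacho and Geoffroy~\cite{AG} characterized quadratic growth by subregularity of the subdifferential, and Yi, Li, and Pong~\cite{YLP} obtained growth exponents for a broad class that includes $\ell_{1,q}$-regularized models. What has been missing, to our knowledge, is a sharp passage from growth to the residual $r_P$ for non-Lipschitz gradients.

Our main tool is Rockafellar's conformal decomposition~\cite{Rock}. We use it in the manner of the proximity theorems of Cook et al.~\cite{CGST} and Hochbaum and Shanthikumar~\cite{HS}. Stewart's weight-independent bound for scaled projections~\cite{Stewart} is a linear precursor of Theorem~\ref{thm:poly}. Chains of repeated square roots are familiar from the error bounds of Wang and Pang~\cite{WP} and Sturm~\cite{Sturm}. There they reflect slow growth, whereas here growth remains quadratic and only the residual deteriorates. Our angle condition is a pointwise form of $\delta$-monotonicity, which Kovalev~\cite{Kov} studied in quasiconformal geometry.

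\subsection{Main contributions and outline}

We first consider separable losses $f_1(v)=\sum_i h_i(\ip{b_i}{v})$. For polyhedral $G$, quadratic growth implies the error bound with no further smoothness (Theorem~\ref{thm:poly}). The constant depends on the $h_i$ only through the growth modulus. Thus, even for smooth losses in this class, the dependence on the Lipschitz constant in~\cite{DL} can be removed.

Our main result allows $G$ to contain sums of $\ell_q$ norms as well, with $1<q\le2$. If the $h_i'$ are H\"older continuous of order $\nu$, quadratic growth implies that the distance to the solution set is locally $O(\|r_P(v)\|^\theta)$, where
\[
\theta=\min_m\;\max\Bigl\{m\nu,\frac{m}{2m-1}\Bigr\}
\]
and $m$ ranges over the products of powers of $2$ and $q/(q-1)$ (Theorem~\ref{thm:stair}). This exponent is optimal (Theorem~\ref{thm:sharp}), and it equals one exactly when $\nu\ge1/2$.

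Finally, we characterize the losses for which quadratic growth implies the error bound for \emph{every} regularizer, both at a unique solution and globally with uniform constants (Theorem~\ref{thm:angle}).

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:sep} treats separable losses, and Section~\ref{sec:gen} treats general ones. Section~\ref{sec:app} gives applications, and Section~\ref{sec:concl} concludes.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $\B(z,\rho)$ is a closed ball. For $q>1$ we put $q^*:=q/(q-1)$. Along a sequence, or as a parameter tends to zero, $a\lesssim b$ means that eventually $a\le Cb$ for a constant $C$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Preliminaries and problem setting}\label{sec:prelim}

\subsection{Residuals, error bounds, and growth}

Throughout, $\V:=\arg\min F$ is nonempty and $F^\star:=\min F$.

\begin{definition}
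Let $\bar v\in\V$ and $\theta\in(0,1]$.
\begin{enumerate}
\item[(i)] \emph{Quadratic growth} holds at $\bar v$ with constants $\mu,\rho>0$ if $F(v)\ge F^\star+\mu\dist^2(v,\V)$ on $\B(\bar v,\rho)$.
\item[(ii)] The \emph{local error bound with exponent $\theta$} holds at $\bar v$ if, for some $\kappa$, we have $\dist(v,\V)\le\kappa\|r_P(v)\|^\theta$ near $\bar v$. If no exponent is mentioned, then $\theta=1$.
\item[(iii)] The \emph{Luo--Tseng error bound} holds if each $\zeta\ge F^\star$ admits $\kappa,\epsilon>0$ such that $\dist(v,\V)\le\kappa\|r_P(v)\|$ whenever $F(v)\le\zeta$ and $\|r_P(v)\|\le\epsilon$.
\end{enumerate}
\end{definition}

Two known implications need no Lipschitz assumption. First, the local error bound implies quadratic growth. Indeed, $\|r_P(v)\|\le\dist(0,\partial F(v))$, and metric subregularity of $\partial F$ is equivalent to quadratic growth~\cite[Theorem~3.3]{AG}. Second, if $F$ is level-bounded and the local error bound holds at every solution, then the Luo--Tseng bound holds~\cite[Proposition~2.9(iii)]{LiLi}.

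The map $r_P$ is continuous and vanishes exactly on $\V$. With $r=r_P(v)$, we have
\begin{equation}\label{eq:opt}
-r-\nabla f_1(v)\in\partial G(v+r).
\end{equation}
Nonexpansiveness of $I-\prox_G$, applied to $v-\nabla f_1(v)$ and $w-\nabla f_1(v)$, gives
\begin{equation}\label{eq:test}
-\nabla f_1(v)\in\partial G(w)\quad\Longrightarrow\quad\|r_P(v)\|\le\|v-w\|.
\end{equation}

\subsection{Two polyhedral tools}

By Hoffman's bound~\cite{Hoff}, the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation. The constant does not depend on the right-hand side. We also use the following form of a result of Rockafellar~\cite{Rock}.

\begin{lemma}[Conformal decomposition]\label{lem:conf}
Let $\mathcal L$ be a finite family of linear forms on a Euclidean space, containing the coordinate forms. There is $\gamma>0$ such that every vector $a$ is a sum of at most $|\mathcal L|$ pieces $\xi$, each satisfying, for all $\ell\in\mathcal L$,
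\[
\ell(\xi)\ne0\quad\Longrightarrow\quad \ell(\xi)\ell(a)>0\ \text{ and }\ |\ell(\xi)|\ge\gamma\|\xi\|.
\]
In particular, the value of $\ell$ at any partial sum of the pieces lies between $0$ and $\ell(a)$.
\end{lemma}

\begin{proof}
Let the support of $\xi$ be $\{\ell:\ell(\xi)\ne0\}$, and say that $\xi$ conforms to $a$ if $\ell(\xi)\ell(a)>0$ on this support. For $a\ne0$, choose a nonzero conforming $\xi$ with minimal support. Suppose that $\xi'$ is not a multiple of $\xi$ and has its support inside that of $\xi$. Taking the smallest $|t|$ for which the support of $\xi-t\xi'$ shrinks contradicts minimality. Hence the support determines the line $\R\xi$. Only finitely many lines can occur, which gives $\gamma$. Now subtract from $a$ the largest multiple of $\xi$ for which the difference conforms to $a$. The support shrinks, and we repeat.
\end{proof}

\section{Error bounds for separable losses}\label{sec:sep}

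In this section,
\begin{equation}\label{eq:S}
f_1(v)=\sum_{i=1}^M h_i(\ip{b_i}{v}),\qquad
G(v)=P(v)+\sum_{J\in\mathcal J}\|A_Jv\|_q .\tag{S}
\end{equation}
Each $h_i:\R\to\R$ is convex and differentiable, $P$ is a proper polyhedral convex function, $\mathcal J$ is finite, and $q\in(1,2]$. The matrices $A_J$ are arbitrary, so the groups may be weighted and may overlap.

\subsection{Polyhedral regularizers need no smoothness}

\begin{theorem}\label{thm:poly}
Let $\mathcal J=\emptyset$ in \eqref{eq:S}. There is a constant $C$, depending only on $P$ and $b_1,\dots,b_M$, such that quadratic growth at $\bar v$ with constants $\mu,\rho$ implies
\[
\dist(v,\V)\le\bigl(1+\max\{2C,12/\mu\}\bigr)\|r_P(v)\|,
\qquad\forall v\in\B(\bar v,\rho/3).
\]
\end{theorem}

\begin{proof}
On $\R^n\times\R$, let $\mathcal L$ consist of the coordinate forms, the forms $\ip{b_i}{\cdot}$, and the forms in a finite system of inequalities defining $\operatorname{epi}P$. Put $\beta:=\max_i\|b_i\|$ and $C:=\max\{1,2|\mathcal L|\beta/\gamma\}$.

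Let $r:=r_P(v)$, $w:=v+r$, $z:=\proj_\V(w)$, and $d:=\|w-z\|$. Since $\dist(v,\V)\le d+\|r\|$, we may assume that $d>2C\|r\|$. Decompose $(w-z,P(w)-P(z))$ by Lemma~\ref{lem:conf}, and discard the pieces of norm at most $2\beta\|r\|/\gamma$. Let $(\xi,\eta)$ be the sum of the remaining pieces, and put $u:=z+\xi/2$. Then $\|\xi-(w-z)\|\le C\|r\|\le d/2$. The point $(w+z)/2$ has distance $d/2$ from $\V$, so
\[
\|\xi\|\le 3d/2,\qquad \dist(u,\V)\ge d/4.
\]
Moreover, $\|r\|\le d/2\le\|w-\bar v\|/2$. Hence $\|u-\bar v\|\le\frac54\|w-\bar v\|\le\frac52\|v-\bar v\|\le\rho$.

If $\ip{b_i}{\xi}\ne0$, then $\ip{b_i}{w-z}$ has the same sign, and
\[
|\ip{b_i}{w-z}|\ge|\ip{b_i}{\xi}|\ge2|\ip{b_i}{r}|.
\]
Thus $\ip{b_i}{v-u}\ip{b_i}{\xi}\ge0$ for every $i$. Since each $h_i'$ is nondecreasing,
\[
2(f_1(u)-f_1(z))\le\ip{\nabla f_1(u)}{\xi}\le\ip{\nabla f_1(v)}{\xi}.
\]
By the last assertion of Lemma~\ref{lem:conf}, both $(z+\xi,P(z)+\eta)$ and $(w-\xi,P(w)-\eta)$ lie in $\operatorname{epi}P$. Together with \eqref{eq:opt}, this yields
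\[
2(P(u)-P(z))\le\eta\le P(w)-P(w-\xi)\le\ip{-r-\nabla f_1(v)}{\xi}.
\]
Adding the last two displays gives $\mu d^2/16\le F(u)-F^\star\le\frac34\|r\|d$. Therefore $d\le12\|r\|/\mu$.
\end{proof}

\subsection{Sums of norms give a staircase of exponents}

A \emph{multiplier} at $\bar v\in\V$ consists of $\bar x_0\in\partial P(\bar v)$ and $\bar x_J\in\partial\|\cdot\|_q(A_J\bar v)$, $J\in\mathcal J$, such that
\[
\nabla f_1(\bar v)+\bar x_0+\sum_JA_J^\top\bar x_J=0.
\]
Multipliers exist because the norms are finite-valued. We call a group $J$ \emph{critical} at $\bar v$ if $A_J\bar v=0$ and $\|\bar x_J\|_{q^*}=1$ for some multiplier. For an integer $K\ge0$ and $\nu\in[0,1]$, define
\begin{equation}\label{eq:theta}
\begin{aligned}
\mathcal N_K&:=\{2^i(q^*)^j: i,j\in\mathbb Z_{\ge0},\ i+j\le K\},\\
\theta_K(\nu)&:=\min_{m\in\mathcal N_K}\max\Bigl\{m\nu,\frac m{2m-1}\Bigr\}.
\end{aligned}
\end{equation}
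The choice $m=1$ shows that $\theta_K(\nu)\le1$. Since $q^*\ge2$, equality holds if and only if $K=0$ or $\nu\ge1/2$.

\begin{theorem}\label{thm:stair}
In \eqref{eq:S}, let every $h_i'$ be locally H\"older continuous of order $\nu\in[0,1]$, where $\nu=0$ imposes no restriction. Suppose that quadratic growth holds at $\bar v$ and that at most $K$ groups are critical at $\bar v$. Then the local error bound with exponent $\theta_K(\nu)$ holds at $\bar v$.
\end{theorem}

The proof uses a splitting of the objective gap. Given a multiplier, put $\bar t_i:=\ip{b_i}{\bar v}$ and $H_i(t):=h_i(t)-h_i(\bar t_i)-h_i'(\bar t_i)(t-\bar t_i)$. Then
\begin{equation}\label{eq:gap}
\begin{aligned}
F(u)-F^\star={}&\sum_iH_i(\ip{b_i}{u})+\bigl[P(u)-P(\bar v)-\ip{\bar x_0}{u-\bar v}\bigr]\\
&+\sum_J\bigl[\|A_Ju\|_q-\ip{\bar x_J}{A_Ju}\bigr].
\end{aligned}
\end{equation}
Every term is nonnegative and therefore vanishes on $\V$. The term containing $P$ vanishes exactly on the polyhedron
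\[
\Omega:=\{u:\bar x_0\in\partial P(u)\}=\{u:\ip{c_j}{u}\le\beta_j\text{ for all }j\}.
\]
Let $\psi(t):=\operatorname{sign}(t)|t|^{q-1}$, applied componentwise to vectors. Put $e_J:=\psi^{-1}(\bar x_J)$ if $\|\bar x_J\|_{q^*}=1$, in which case $\|e_J\|_q=1$, and put $e_J:=0$ otherwise. By the equality case of H\"older's inequality, the term of group $J$ vanishes exactly when $A_Ju\in\R_+e_J$.

We read \eqref{eq:opt} as a balance of forces. A force that resists displacement from $\V$ must be offset by one that drives it. The driving force comes either from a loss term, and is then controlled by the residual, or from a group, which then carries a much larger resisting force. Following this chain produces \eqref{eq:theta}.

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Write $\theta:=\theta_K(\nu)$. If the conclusion fails, there is a sequence $v\to\bar v$ outside $\V$ with $\|r_P(v)\|^\theta=o(\dist(v,\V))$. We suppress the sequence index, and we pass to a subsequence whenever we make a choice from a finite set. Put $r:=r_P(v)$, $w:=v+r$, $z:=\proj_\V(w)$, and $d:=\|w-z\|$. Then $w,z\to\bar v$, and
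\begin{equation}\label{eq:contra}
0<d\to0,\qquad\|r\|\le\|r\|^\theta=o(d).
\end{equation}

\emph{Step 1: displacements and forces.}
By \eqref{eq:opt},
\[
-r=\nabla f_1(v)+x_0+\sum_JA_J^\top x_J,\qquad
x_0\in\partial P(w),\quad x_J\in\partial\|\cdot\|_q(A_Jw).
\]
The $x_J$ are bounded, and hence so is $x_0$. We may assume that they converge to a multiplier $(\bar x_0,(\bar x_J))$, which we use in \eqref{eq:gap}. Since $\partial P$ takes finitely many values, we may also assume that $\partial P(w)$ is constant, so that $w\in\Omega$. By monotonicity of $\partial P$, the vector $x_0-\bar x_0$ is normal to $\Omega$ at $w$. Thus $x_0-\bar x_0=\sum_j\lambda_jc_j$, where $\lambda_j\ge0$, and $\lambda_j=0$ unless $\ip{c_j}{w}=\beta_j$.

Put $s_J:=\|A_Jw\|_q$ and $\zeta_J:=\|A_Jz\|_q$, so that $A_Jz=\zeta_Je_J$. If $e_J=0$, then eventually $\|x_J\|_{q^*}<1$ and $s_J=\zeta_J=0$. On the space of pairs $(u,\sigma)\in\R^n\times\R^{\mathcal J}$, let $\mathcal L$ be the following fixed family of linear forms $\ell$, each with a \emph{force} $\phi_\ell$:
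\[
\begin{array}{lll}
\text{type}&\ell(u,\sigma)&\phi_\ell\\ \hline
\text{loss}&\ip{b_i}{u}&H_i'(\ip{b_i}{v})\\
\text{polyhedral}&\ip{c_j}{u}&\lambda_j\\
\text{transversal}&(A_Ju-\sigma_Je_J)_i&(x_J-\bar x_J)_i\\
\text{radial}&\sigma_J&\ip{x_J-\bar x_J}{e_J}\\
\text{coordinate}&u_i&0.
\end{array}
\]
By construction,
\begin{equation}\label{eq:balance}
\sum_{\ell\in\mathcal L}\phi_\ell\,\ell(u,\sigma)=-\ip{r}{u}\qquad\text{for all }(u,\sigma).
\end{equation}
Let $a:=(w-z,s-\zeta)$, and call $\delta_\ell:=\ell(a)=O(d)$ the \emph{displacement} of $\ell$. We may assume that the signs of all $\phi_\ell$, $\delta_\ell$, and $s_J$ are constant along the sequence. Call $\ell$ \emph{driving} if $\phi_\ell\delta_\ell<0$.

Coordinate forms are not driving. Neither are polyhedral forms, since $z\in\Omega$. A transversal form has $\delta_\ell=0$ if $s_J=0$. If $s_J>0$, put $\tau:=A_Jw/s_J-e_J$. Then
\begin{equation}\label{eq:trans}
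\delta_\ell=s_J\tau_i,\qquad\phi_\ell=\psi((e_J)_i+\tau_i)-\psi((e_J)_i),
\end{equation}
so this form is not driving either. Every radial force is nonpositive, so a driving radial form has $0<\delta_\ell\le s_J$. Finally, $H_i'(\ip{b_i}{z})=0$. Hence, for a driving loss form, $\ip{b_i}{v-z}$ and $\ip{b_i}{w-z}$ have opposite signs. They differ by $\ip{b_i}{r}$, and therefore
\begin{equation}\label{eq:loss}
|\delta_\ell|\lesssim\|r\|,\qquad|\phi_\ell|\lesssim\|r\|^\nu
\qquad\text{for every driving loss form.}
\end{equation}
For $m\ge1$, say that $\ell$ \emph{has level $m$} if
\[
|\delta_\ell|\gtrsim d^{\,2-1/m}\qquad\text{and}\qquad|\phi_\ell|\gtrsim d^{\,1/m}.
\]

\emph{Step 2: some nondriving form has level $1$.}
We may assume that each $\delta_\ell/d$ converges. Suppose that the limit is nonzero for a transversal form. Then $|\tau_i|\gtrsim d$ in \eqref{eq:trans}, because $s_J$ is bounded. The slope of $\psi$ on $[-1,1]$ is at least $q-1$, so this form has level $1$.

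Otherwise, all transversal displacements are $o(d)$. Let $S:=\{i:\ip{b_i}{w-z}=o(d)\}$, and consider the linear system
\[
u\in\Omega,\qquad\sigma\ge0,\qquad A_Ju=\sigma_Je_J\ \ (J\in\mathcal J),\qquad
\ip{b_i}{u}=\ip{b_i}{z}\ \ (i\in S).
\]
It is solved by $(z,\zeta)$, and its violation at $(w,s)$ is $o(d)$. By Hoffman's bound it has a solution with $u=w+o(d)$. The midpoint of these two solutions is again a solution, and its first component $u'=(u+z)/2$ satisfies $\dist(u',\V)=d/2+o(d)$. Quadratic growth and \eqref{eq:gap} give
\[
d^2\lesssim\sum_{i\notin S}H_i(\ip{b_i}{u'}).
\]
For $i\notin S$, the number $\ip{b_i}{u'}$ eventually lies between $\ip{b_i}{z}$ and $\ip{b_i}{v}$. Hence $H_i(\ip{b_i}{u'})\lesssim d\,|H_i'(\ip{b_i}{v})|$, and some loss form with $i\notin S$ has level $1$. It is not driving, by \eqref{eq:contra} and \eqref{eq:loss}.

\emph{Step 3: a nondriving form $\ell$ of level $m$ yields a driving form $\ell'$ of level $m$ with $|\phi_{\ell'}|\gtrsim|\phi_\ell|$.}
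Decompose $a$ by Lemma~\ref{lem:conf}, and choose a piece $\xi$ with $|\ell(\xi)|\ge|\delta_\ell|/|\mathcal L|$. Evaluate \eqref{eq:balance} at $\xi$. The term of $\ell$ is at least $\gamma|\phi_\ell|\|\xi\|$. The right-hand side is $o(|\phi_\ell|\|\xi\|)$, because $\|r\|=o(d)$ and $d\lesssim|\phi_\ell|$. Thus some $\ell'$ satisfies
\[
-\phi_{\ell'}\ell'(\xi)\gtrsim|\phi_\ell|\|\xi\|.
\]
It follows that $|\phi_{\ell'}|\gtrsim|\phi_\ell|$. By Lemma~\ref{lem:conf}, the form $\ell'$ is driving, and
$|\delta_{\ell'}|\ge|\ell'(\xi)|\ge\gamma\|\xi\|\gtrsim|\delta_\ell|$.

\emph{Step 4: if the radial form $\ell$ of a group $J$ is driving and has level $m$, then $J$ is critical and has a transversal form of level $2m$ or $q^*m$.}
Here $s_J\ge\delta_\ell>0$, so $\|\bar x_J\|_{q^*}=1$. Also $\tau\to0$, because $x_J\to\bar x_J$. Since $\ip{\bar x_J}{\tau}\le0$,
\[
|\phi_\ell|=1-\ip{x_J}{e_J}=\ip{x_J}{\tau}\le\sum_i(x_J-\bar x_J)_i\tau_i.
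\]
Choose an index $i$, with transversal form $\ell'$, such that $\phi_{\ell'}\tau_i\gtrsim|\phi_\ell|$. Put $\pi:=2$ if $(e_J)_i\ne0$, and $\pi:=q^*$ otherwise. In both cases \eqref{eq:trans} gives $|\tau_i|\asymp|\phi_{\ell'}|^{\pi-1}$. Consequently,
\begin{equation}\label{eq:lever}
|\phi_{\ell'}|\gtrsim|\phi_\ell|^{1/\pi}\gtrsim d^{\,1/(m\pi)},\qquad
|\tau_i|\gtrsim d^{\,1/m-1/(m\pi)}.
\end{equation}
Thus $|\delta_{\ell'}|=s_J|\tau_i|\ge\delta_\ell|\tau_i|\gtrsim d^{\,2-1/(m\pi)}$, and $\ell'$ has level $m\pi$. Moreover, $s_J=|\delta_{\ell'}|/|\tau_i|\lesssim d/|\tau_i|\to0$. Hence $A_J\bar v=0$, and $J$ is critical.

\emph{Step 5: conclusion.}
Start from Step~2, and alternate Steps~3 and~4 for as long as Step~3 returns a radial form. The radial forces encountered are nonzero and tend to zero. By \eqref{eq:lever} and Step~3, the ratio of each of them to its predecessor tends to infinity, so no group occurs twice. Therefore Step~4 is used at most $K$ times, and we reach a driving loss form of some level $m\in\mathcal N_K$. By \eqref{eq:loss},
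\[
d^{\,2-1/m}\lesssim\|r\|\qquad\text{and}\qquad d^{\,1/m}\lesssim\|r\|^\nu.
\]
Hence $d\lesssim\|r\|^{\max\{m\nu,\,m/(2m-1)\}}\le\|r\|^\theta$, which contradicts \eqref{eq:contra}.
\end{proof}

\begin{corollary}\label{cor:half}
In \eqref{eq:S}, suppose that no group is critical at $\bar v$, or that every $h_i'$ is locally H\"older continuous of order $1/2$. Then the local error bound at $\bar v$ is equivalent to quadratic growth at $\bar v$.
\end{corollary}

\subsection{Optimality of the exponents}

The exponents \eqref{eq:theta} are attained by $\ell_p$ regression with disjoint groups and an invertible design.

\begin{theorem}\label{thm:sharp}
Let $q\in(1,2]$, $K\ge1$, $\nu\in(0,1/2)$, and $p:=1+\nu$. There exist $k\le K$, an invertible $B\in\R^{2k\times2k}$, a vector $y$, and a partition of the coordinates into pairs $J_1,\dots,J_k$ with the following property. For
\[
f_1(v)=\frac1p\|Bv-y\|_p^p,\qquad G(v)=\sum_{j=1}^k\|v_{J_j}\|_q,
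\]
we have $\V=\{0\}$ and quadratic growth holds at $0$, but no local error bound with exponent greater than $\theta_K(\nu)$ holds there. The Luo--Tseng error bound also fails.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

Since $\theta_K(\nu)=\theta_K(0)$ for small $\nu$, Theorem~\ref{thm:stair} is optimal for $\nu=0$ as well.

\section{Error bounds for general losses and regularizers}\label{sec:gen}

We now drop the structure \eqref{eq:S}.

\subsection{The exact replacement for Lipschitz continuity}

\begin{definition}
The loss $f_1$ satisfies the \emph{angle condition at $z$} if there is $C\ge1$ such that, for all $v$ near $z$,
\begin{equation}\label{eq:angle}
\|\nabla f_1(v)-\nabla f_1(z)\|\,\|v-z\|\le
C\bigl(\ip{\nabla f_1(v)-\nabla f_1(z)}{v-z}+\|v-z\|^2\bigr).
\end{equation}
\end{definition}

Equivalently, the angle between $v-z$ and the corresponding increment of $I+\nabla f_1$ stays away from a right angle. When this holds uniformly in $v$ and $z$, the map $I+\nabla f_1$ is called $\delta$-monotone~\cite{Kov}. The condition is preserved under sums, and it holds for Lipschitz gradients. It also holds for $\|v-c\|^p$ with $1<p<2$, whose Hessian has condition number at most $1/(p-1)$ away from $c$.

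\begin{theorem}\label{thm:angle}
Fix a convex differentiable $f_1:\R^n\to\R$.

\noindent\textnormal{(i)} For each $\bar v\in\R^n$, the following are equivalent:
\begin{enumerate}
\item[\textnormal{(a)}] the angle condition holds at $\bar v$;
\item[\textnormal{(b)}] the local error bound holds at $\bar v$ for every $G$ such that $\V=\{\bar v\}$ and quadratic growth holds at $\bar v$;
\item[\textnormal{(c)}] the Luo--Tseng error bound holds for every such $G$.
\end{enumerate}
\textnormal{(ii)} The following are equivalent:
\begin{enumerate}
\item[\textnormal{(a)}] inequality \eqref{eq:angle} holds for all $v,z\in\R^n$ with a single constant $C$;
\item[\textnormal{(b)}] for each $\mu>0$ there is $\kappa$ such that, for every $G$ with $\V\ne\emptyset$ and $F\ge F^\star+\mu\dist^2(\cdot,\V)$ on $\R^n$, we have $\dist(\cdot,\V)\le\kappa\|r_P(\cdot)\|$ on $\R^n$.
\end{enumerate}
\end{theorem}

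\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

\subsection{H\"older gradients}

Without structure, H\"older continuity gives only the following weaker bound.

\begin{proposition}\label{prop:holder}
Suppose that $\nabla f_1$ is H\"older continuous of order $\nu\in(0,1]$ near $\bar v$ and that quadratic growth holds at $\bar v$. Then the local error bound with exponent $(1+\nu)/2$ holds at $\bar v$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

This exponent is optimal as soon as either half of \eqref{eq:S} is removed. In the next two examples, $\nu\in(0,1)$ and $p:=1+\nu$.

\begin{example}[A nonseparable loss with the $\ell_1$ norm]\label{ex:l1}
On $\R^2$, put
\[
R(x):=(x_1^2+|x_2|^{p^*})^{1/2},\qquad\varphi(x):=R(x)^2+(R(x)+x_1)^2.
\]
Since $p^*>2$, the function $R+x_1$ is convex and nonnegative. Thus $\varphi-R^2$ is convex, and
$\ip{\nabla\varphi(x)-\nabla\varphi(x')}{x-x'}\ge c\|x-x'\|^{p^*}$ on bounded sets. Hence $\varphi^*$ is finite, and its gradient is locally H\"older continuous of order $1/(p^*-1)=\nu$.

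Moreover, $\varphi$ is $C^2$ away from $0$ and satisfies $\varphi(tx_1,t^{2/p^*}x_2)=t^2\varphi(x)$ for $t>0$. Its second derivatives are therefore bounded near $0$. It follows that $\varphi^*$ is strongly convex on bounded sets.

Let $\bar v:=(1,0)$, $f_1(v):=\varphi^*(v-\bar v)-v_1$, and $G:=\|\cdot\|_1$. Then $\V=\{\bar v\}$, with quadratic growth. For small $s>0$, take
\[
v:=\bar v+\nabla\varphi(0,s)=\bigl(1+2s^{p^*/2},\,2p^*s^{p^*-1}\bigr).
\]
Here $\nabla f_1(v)=(-1,s)$, and soft thresholding gives $r_P(v)=(0,-v_2)$. Thus $\|v-\bar v\|\asymp\|r_P(v)\|^{(1+\nu)/2}$. Both the local and the Luo--Tseng error bounds fail.
\end{example}

\begin{example}[A separable loss with a curved constraint]\label{ex:curved}
Let $b:=2/p$ and $f_1(v):=|v_2|^p/p$, and let $G$ be the indicator of $\{v\in\R^2:v_2\ge|v_1|^b\}$. Then $\V=\{0\}$, with quadratic growth. Since $\|r_P(t,0)\|\le t^b$ for $t>0$, no local error bound has an exponent greater than $(1+\nu)/2$.

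The Luo--Tseng bound nevertheless holds. Let $v$ be feasible and small, with $v_1\ge0$ by symmetry. Then $v+r_P(v)=(s,s^b)$, where $0\le s\le v_1$ and
\[
v_1-s=\lambda bs^{b-1},\qquad
\lambda=s^b+v_2^{p-1}-v_2\ge\tfrac12v_2^{p-1}\ge\tfrac12s^{2-b}.
\]
Hence $s\le2v_1/3$, and $\|r_P(v)\|\ge\max\{v_1/3,\,v_2-v_1\}\ge\|v\|/7$. Every sublevel set of $F$ is compact, so on it a small residual forces $v$ to be small.
\end{example}

\begin{remark}[Relation with the KKT framework]\label{rem:kkt}
Example~\ref{ex:curved} shows that the Lipschitz assumption in~\cite[Proposition~2.9(i)]{LiLi} cannot be replaced by H\"older continuity of any order below one. The same is true of the equivalence between the local error bound and KKT metric subregularity in~\cite[Corollary~3.18]{LiLi}. Take $f_1(v)=|v|^p/p$ and $G(v)=|v|$ on $\R$. The local error bound holds by Theorem~\ref{thm:poly}. The KKT mapping $(v,x)\mapsto(\nabla f_1(v)+x,\,v-\partial G^*(x))$ has the single zero $(0,0)$. Its residual at $(t,-t^{p-1})$ is $t=o(t^{p-1})$, so it is not metrically subregular.
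\end{remark}

\section{Applications}\label{sec:app}

We apply Section~\ref{sec:sep} to power losses, for which quadratic growth is automatic.

\begin{proposition}[Error bounds for power losses]\label{prop:app}
Let $p\in(1,2]$. In \eqref{eq:S}, let each $h_i$ be a positive multiple of a translate of one of the functions
\[
t^2,\qquad|t|^p,\qquad(t)_+^p,\qquad(|t|-\epsilon)_+^p\quad(\epsilon>0).
\]
Then the local error bound with exponent $\theta_{|\mathcal J|}(p-1)$ holds at every solution. If $\mathcal J=\emptyset$ or $p\ge3/2$, this exponent is one, and the Luo--Tseng error bound holds whenever $F$ is level-bounded.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:app}.
\end{proof}

\begin{example}[Lasso-type and support vector models]
With the loss $\|Bv-y\|_p^p$, the Lasso, the weighted Lasso, and SLOPE satisfy the Luo--Tseng error bound for every $p\in(1,2]$ and every design. The generalized Lasso satisfies the local error bound at every solution. So do support vector models with a $p$th-power hinge or $\epsilon$-insensitive loss and polyhedral penalties or constraints.
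\end{example}

\begin{example}[Group Lasso and $\ell_{1,q}$ regularization]
For $p,q\in(1,2]$ and positive weights $\omega_J$, consider
\[
\min_v\;\frac1p\|Bv-y\|_p^p+\sum_{J\in\mathcal J}\omega_J\|v_J\|_q,
\]
where $\mathcal J$ is a partition of the coordinates. By Proposition~\ref{prop:app} and Theorem~\ref{thm:sharp}, \emph{the Luo--Tseng error bound holds for all instances if and only if $p\ge3/2$}.

For $q=2$, the best exponent valid for all instances is $2^k/(2^{k+1}-1)$ on the intervals
\[
\frac1{2^{k+2}-2}\le p-1\le\frac1{2^{k+1}-1},\qquad k=0,1,2,\dots,
\]
and it is linear between them. The first steps are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
p&[\frac{15}{14},\frac87]&[\frac87,\frac76]&[\frac76,\frac43]&[\frac43,\frac32]&[\frac32,2]\\ \hline
\text{exponent}&\frac47&4(p-1)&\frac23&2(p-1)&1
\end{array}
\]
The same exponents are valid for sparse-group Lasso, overlapping groups, and convex clustering with an entrywise $\ell_p$ fidelity term, since all of these have the form \eqref{eq:S}.
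\end{example}

Table~\ref{tab:summary} compares the model classes. The earlier results listed there correspond to $\nu=1$.

\begin{table}[ht]
\centering\small
\caption{The least H\"older order of $\nabla f_1$ for which quadratic growth always implies the local error bound, and the optimal exponent for order $\nu$.}
\label{tab:summary}
\medskip
\begin{tabular}{lllll}
\toprule
Loss&Regularizer&Earlier work&Least order&Optimal exponent\\
\midrule
separable&polyhedral&\cite{LT92,TY}&none needed&$1$\\
separable&polyhedral plus $K\ge1$ norms&\cite{Tseng,ZZS}&$1/2$&$\theta_K(\nu)$\\
separable&arbitrary&\cite{DL}&$1$&$(1+\nu)/2$\\
arbitrary&$\ell_1$ norm, or arbitrary&\cite{DL}&$1$&$(1+\nu)/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We have determined how much smoothness is needed to pass from quadratic growth to the proximal-gradient error bound. Separable losses need none with polyhedral regularizers, and they need H\"older order exactly $1/2$ with sums of $\ell_q$ norms. Below that order, the optimal exponent is the staircase \eqref{eq:theta}. For arbitrary regularizers, the angle condition \eqref{eq:angle} is the exact requirement in the two settings of Theorem~\ref{thm:angle}.

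These results describe what a small residual certifies. They do not by themselves give linear convergence of the proximal-gradient method, since its stepsizes may tend to zero when the gradient is not Lipschitz continuous. We have not treated $q>2$ or spectral regularizers.

\appendix

\section{Proofs in Section~\ref{sec:sep}}\label{app:sep}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\theta:=\theta_K(\nu)<1$. Let $m=\pi_1\cdots\pi_k$, with $\pi_j\in\{2,q^*\}$ and $k\le K$, attain the minimum in \eqref{eq:theta}. Then $k\ge1$ and $m\nu<1$. Set $m_j:=\pi_1\cdots\pi_j$ and $m_0:=1$.

\emph{The instance.}
Introduce coordinates by $v_{J_j}=\alpha_je_j+\beta_je_j'$, where
\[
(e_j,e_j'):=
\begin{cases}
\bigl(2^{-1/q}(1,1),\,2^{-1/q}(1,-1)\bigr)&\text{if }\pi_j=2,\\
\bigl((1,0),\,(0,1)\bigr)&\text{otherwise.}
\end{cases}
\]
With the convention $\alpha_{k+1}:=0$, let
\[
f_1(v):=\frac1p\sum_{j=1}^k\bigl(|\alpha_j-1|^p+|\alpha_{j+1}-\beta_j|^p\bigr).
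\]
This has the required form with $B$ invertible, so $f_1$ is strongly convex on bounded sets. We have $\ip{\nabla f_1(0)}{v}=-\sum_j\alpha_j$. Also $\|v_{J_j}\|_q\ge|\alpha_j|$, because this norm is convex and even in $\beta_j$. Hence $\V=\{0\}$, and quadratic growth holds.

For $\alpha_j>0$ we have $\|v_{J_j}\|_q=\alpha_jn_j(\beta_j/\alpha_j)$, where $n_j(\tau):=\|e_j+\tau e_j'\|_q$. If $\pi_j=2$, then $n_j$ is analytic near $0$, and $n_j(\tau)=1+\frac{q-1}2\tau^2+O(\tau^4)$. Otherwise $n_j(\tau)=(1+|\tau|^q)^{1/q}$. In both cases, as $\tau\downarrow0$,
\begin{equation}\label{eq:n}
\tau\asymp n_j'(\tau)^{\pi_j-1},\qquad
E_j(\tau):=1-n_j(\tau)+\tau n_j'(\tau)\asymp n_j'(\tau)^{\pi_j}.
\end{equation}

\emph{The test points.}
For small $t>0$, put $a_1:=t$ and $\phi_0:=0$. For $j=1,\dots,k$, define $\tau_j>0$, $\phi_j$, and $a_{j+1}$ by
\begin{equation}\label{eq:rec}
E_j(\tau_j)=1-(1-a_j)^\nu+\phi_{j-1},\qquad
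\phi_j:=n_j'(\tau_j),\qquad
a_{j+1}:=a_j\tau_j+\phi_j^{1/\nu}.
\end{equation}
A small solution $\tau_j$ exists by continuity and \eqref{eq:n}. We claim that
\[
\phi_j\asymp t^{1/m_j},\qquad a_{j+1}\lesssim t^{2-1/m_j}+t^{1/(m\nu)}\qquad(j=1,\dots,k).
\]
The second estimate also holds for $j=0$, and its right-hand side is always $O(t)$. We have $E_1(\tau_1)\asymp t$, and for $j\ge2$ the claim for $j-1$ gives $E_j(\tau_j)\asymp t^{1/m_{j-1}}$. By \eqref{eq:n}, it follows that $\phi_j\asymp t^{1/m_j}$ and $\tau_j\asymp t^{1/m_{j-1}-1/m_j}$. Substitution in \eqref{eq:rec} proves the claim for $j$. In particular, $a_{k+1}\lesssim t^{1/\theta}$.

Let $w$ have coordinates $\alpha_j=a_j$ and $\beta_j=a_j\tau_j$ for $j\le k$. Obtain $v$ from $w$ by decreasing $\beta_k$ by $a_{k+1}$. At $v$ we then have $\alpha_{j+1}-\beta_j=\phi_j^{1/\nu}$ for all $j\le k$. The partial derivatives with respect to $(\alpha_j,\beta_j)$ are
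\[
\bigl(-(1-a_j)^\nu+\phi_{j-1},\,-\phi_j\bigr)\ \text{ for $f_1$ at $v$},\qquad
\bigl(1-E_j(\tau_j),\,\phi_j\bigr)\ \text{ for $G$ at $w$}.
\]
By \eqref{eq:rec}, $\nabla f_1(v)+\nabla G(w)=0$. Now \eqref{eq:test} gives $\|r_P(v)\|\lesssim a_{k+1}\lesssim t^{1/\theta}$, whereas $\|v\|\asymp t$. This excludes every exponent greater than $\theta$. Since $F(v)\to F^\star$ and $\theta<1$, it also excludes the Luo--Tseng bound.
\end{proof}

\section{Proofs in Section~\ref{sec:gen}}\label{app:gen}

Moving a linear function from $f_1$ to $G$, or adding constants, changes neither $r_P$, nor $F-F^\star$, nor \eqref{eq:angle}. Given $v$, put $z:=\proj_\V(v)$. We may thus assume that $f_1$ and $G$ are nonnegative and vanish at $z$. Write $d:=\|v-z\|$, $g:=\nabla f_1(v)$, $r:=r_P(v)$, and $w:=v+r$. By \eqref{eq:opt}, $G(w)\le\ip{-r-g}{w-z}$. Hence
\begin{equation}\label{eq:basic}
f_1(v)+G(w)\le X:=\ip{g}{v-z}+G(w)\le\|r\|(\|g\|+d).
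\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
\emph{Sufficiency.}
Let $d>0$, and suppose that \eqref{eq:angle} and the growth inequality hold on $\B(z,d)$. Write $\|r\|=\epsilon d$, and assume that $\epsilon\le1/(4C)$. By \eqref{eq:angle} and \eqref{eq:basic}, $X\le\epsilon C(X+d^2)+\epsilon d^2$. Thus $X\le3C\epsilon d^2$.

The point $u:=(w+z)/2$ satisfies
\[
C\|r\|\le d/4\le\dist(u,\V)\le\|u-z\|\le d,\qquad v-u=(u-z)-r.
\]
Convexity and \eqref{eq:angle} for the pair $(u,z)$ give
\[
f_1(v)-f_1(u)\ge\ip{\nabla f_1(u)}{u-z}-\|\nabla f_1(u)\|\|r\|
\ge-C\|r\|\|u-z\|\ge-C\epsilon d^2.
\]
Since $G(u)\le G(w)/2$, we obtain $\mu d^2/16\le f_1(u)+G(u)\le4C\epsilon d^2$. Including the case $\epsilon>1/(4C)$, we conclude that
\[
d\le\max\{4C,64C/\mu\}\|r\|.
\]
This proves (a)$\Rightarrow$(b) in both parts. In part (i), (b) implies (c), because a closed convex function with a unique minimizer is level-bounded.

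\emph{Necessity.}
Fix any $z$, and normalize so that $z=0$, $f_1(0)=0$, and $\nabla f_1(0)=0$. For $v\ne0$ and $g:=\nabla f_1(v)$, put
\[
Q(v):=\frac{\|g\|\|v\|}{\ip{g}{v}+\|v\|^2}.
\]
If $Q(v)\ge9$, define
\[
w:=v-\frac{\ip{g}{v}+3\|v\|^2}{\|g\|^2}\,g,\qquad\ell(u):=-\ip{g}{u}-\|v\|^2.
\]
Then $\|w-v\|\le3\|v\|/Q(v)$, $\ell(0)<0$, and $\ell(w)=2\|v\|^2\ge\|w\|^2$. For $G:=\max\{\|\cdot\|^2,\ell\}$, we have $F(0)=0$, $F\ge\|\cdot\|^2$, and $-g\in\partial G(w)$. By \eqref{eq:test}, $\|r_P(v)\|\le3\|v\|/Q(v)$. Hence (ii)(b), used with $\mu=1$, forces $Q(v)\le\max\{9,3\kappa\}$. This is (ii)(a).

Finally, suppose that the angle condition fails at $z=\bar v$. Choose $v_k\to0$ with $9\le Q(v_k)\to\infty$, and form $g_k,w_k,\ell_k$ as above. Since $g_k,w_k\to0$, we may pass to a subsequence for which
\[
\|g_j\|\|w_k\|\le\|v_j\|^2\quad\text{and}\quad\|g_k\|\|w_j\|\le\|v_j\|^2\qquad(j<k).
\]
Then $\ell_j(w_k)\le\ell_k(w_k)$ for all $j$ and $k$. The finite convex function $G:=\max\{\|\cdot\|^2,\sup_k\ell_k\}$ therefore satisfies $G(0)=0$ and $-g_k\in\partial G(w_k)$ for every $k$. Quadratic growth holds with $\V=\{0\}$, while $F(v_k)\to F^\star$ and $\|r_P(v_k)\|=o(\|v_k\|)$. Thus (i)(c) fails.
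\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Use the normalization leading to \eqref{eq:basic}, and let $L>0$ be a H\"older constant. Note that $g\to0$ as $v\to\bar v$. A step of length $\lambda:=(\|g\|/(2L))^{1/\nu}$ from $v$ in the direction $-g$ gives
\[
0\le f_1(v)-\lambda\|g\|+L\lambda^{1+\nu}=f_1(v)-\lambda\|g\|/2.
\]
By \eqref{eq:basic}, $\|g\|^{1+1/\nu}\lesssim\|r\|(\|g\|+d)$, and so $\|g\|\lesssim d+\|r\|^\nu$. Since $f_1(w)\le f_1(v)+\|g\|\|r\|+L\|r\|^{1+\nu}$, a second use of \eqref{eq:basic} yields
\[
\mu(d-\|r\|)_+^2\le f_1(w)+G(w)\lesssim\|r\|d+\|r\|^{1+\nu}.
\]
Hence $d\lesssim\|r\|^{(1+\nu)/2}$.
\end{proof}

\section{Proofs in Section~\ref{sec:app}}\label{app:app}

\begin{proof}[Proof of Proposition~\ref{prop:app}]
Each $h_i'$ is locally H\"older continuous of order $p-1$. By Theorem~\ref{thm:stair} and Section~\ref{sec:prelim}, it remains to verify quadratic growth at each $\bar v\in\V$. The argument is standard; compare~\cite{ZS,YLP}. We bound each term of \eqref{eq:gap} from below for $u$ near $\bar v$, with $c>0$ denoting a constant that may change.

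For the listed losses, $H_i(t)\ge c\dist^2(t,H_i^{-1}(0))$ near $\bar t_i$. Indeed, near $\bar t_i$ the function $H_i$ is strongly convex, or zero, or a multiple of the $p$th power of this distance. The term containing $P$ is at least $c\dist(u,\Omega)$, by Hoffman's bound. If $e_J=0$, the term of group $J$ is at least $c\|A_Ju\|$.

Now let $e_J\ne0$. For $\ell_q$-unit vectors $e,e'$ and $q\in(1,2]$, we have~\cite{BCL}
\[
\Bigl\|\frac{e+e'}2\Bigr\|_q^2+(q-1)\Bigl\|\frac{e-e'}2\Bigr\|_q^2\le1.
\]
Hence $1-\ip{\bar x_J}{e}\ge2-\|e+e_J\|_q\ge c\|e-e_J\|^2$. By homogeneity, the term of group $J$ is at least $c\dist^2(A_Ju,\R_+e_J)$ for bounded $u$.

The zero sets of all these terms are polyhedra, and their intersection is $\V$. Hoffman's bound now gives quadratic growth.
\end{proof}

\end{document}
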